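\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm,enumitem}
\usepackage[section]{algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Learning to Cluster via Same-Cluster Queries: A Simpler Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the theorem of Li, Song and Zhang that $\tilde O(\eps^{-4}KL^2)$ same-cluster queries suffice to find the significant clusters of an unknown clustering and to approximate their centroids, where $K$ clusters are recovered and $L$ are seen. We give a simpler algorithm that makes $O(\eps^{-3}KL^2\log(L/\eps))$ queries and has a short, self-contained analysis. One clause of the theorem must be corrected: for arbitrary clusterings, its centroid guarantee requires linearly many queries. We prove that clause under the inequality which the original proof takes for granted, and we prove the rest of the theorem, along with a substitute for that clause, for every clustering.
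\end{abstract}

\keywords{clustering; same-cluster oracle; $D^2$-sampling}
\maketitle

\section{Introduction}

A \emph{same-cluster} query asks whether two data points lie in the same part of a hidden clustering. Ashtiani et al.~\cite{AKB16} showed that a few such queries make $K$-means tractable under a margin condition. Ailon et al.~\cite{ABJK18} obtained a $(1+\eps)$-approximation without the margin, for a known number of clusters and an oracle that follows an optimal $K$-means solution.

Li, Song and Zhang~\cite{LSZ21} considered an arbitrary hidden clustering with an unknown number of clusters. There are two reasons to return to their main theorem.
\begin{enumerate}[leftmargin=20pt]
\item The proof has many parts. The algorithm guesses the number of clusters by doubling, runs four phases in each round, sorts the clusters into dyadic bands, and searches for reference points for rejection sampling. Its analysis imports two lemmata from~\cite{ABJK18}.
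\item Those lemmata come from the setting of optimal $K$-means clusterings, but they are applied to arbitrary ones. In this generality the theorem is false, and no other algorithm can satisfy it.
\end{enumerate}
This paper addresses both points.

\vspace{2mm}
\noindent{\bf Problem Setup.} \ The algorithm is given a finite set $X\subset\R^d$, a parameter $\eps\in(0,1]$, and a same-cluster oracle for an unknown partition $X_1,X_2,\dots$ of $X$. Let $\mu_i$ be the centroid of $X_i$.

\begin{definition}[cost]
For finite $Y,C\subset\R^d$, let $\Phi(Y,C)=\sum_{x\in Y}\dist(x,C)^2$, where $\dist(x,C)=\min_{c\in C}\|x-c\|$ and, by convention, $\dist(x,\emptyset)=1$. We abbreviate $\Phi(Y,\{c\})$ to $\Phi(Y,c)$ and put $\Delta_i=\Phi(X_i,\mu_i)$.
\end{definition}

\begin{definition}[$\eps$-reducibility~\cite{LSZ21}]\label{def:red}
The clustering is $\eps$-reducible w.r.t.\ an index set $I$ if
\[
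\Phi\bigl(X_\ell,\{\mu_i\}_{i\in I}\bigr)\le\eps\sum_{i\in I}\Delta_i\qquad\text{for all }\ell\notin I.
\]
\end{definition}

A point $\tilde\mu_i$ is a \emph{$(1+\eps)$-approximate centroid} of $X_i$ if
\begin{equation}\label{eq:good}
\Phi(X_i,\tilde\mu_i)\le(1+\eps)\Delta_i.
\end{equation}
An algorithm \emph{discovers} a cluster by sampling one of its points, and \emph{recovers} it by computing a center $\tilde\mu_i$ for it. The notation is collected in Table~\ref{tab:notation}. In asymptotic bounds, $\log t$ means $\max\{1,\ln t\}$.

\begin{table}
\caption{Notation}\label{tab:notation}
\begin{tabular}{|l|l|}
\hline
$I$ & indices of the recovered clusters\\ \hline
$J\subseteq I$ & indices of the leaders of earlier rounds\\ \hline
$C$ & the centers $\{\tilde\mu_i\}_{i\in J}$ used for sampling\\ \hline
$r$, $N$ & current round; number of samples drawn in it\\ \hline
$K$, $L$ & final numbers of recovered and discovered clusters\\ \hline
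\end{tabular}
\end{table}

The main theorem of~\cite[Section~4]{LSZ21} asserts that
\begin{equation}\label{eq:old}
O(\eps^{-4}KL^2\log^3K\log L)
\end{equation}
queries suffice to find, with probability at least $0.9$, a set $I$ as in Definition~\ref{def:red} and centers satisfying~\eqref{eq:good} for all $i\in I$.\footnote{The theorem speaks of finding all the clusters. The problem setup and the correctness lemma of~\cite{LSZ21} specify that this means Definition~\ref{def:red}.} Its proof uses the following property, which is quoted from~\cite{ABJK18} without hypotheses as the first lemma of~\cite[Appendix~B]{LSZ21}.

\begin{definition}[$\eps$-flatness]\label{def:flat}
The clustering is $\eps$-flat if
\begin{equation}\label{eq:flat}
\dist(x,C)^2\ge\frac{\eps}{64}\cdot\frac{\Phi(X_j,C)}{|X_j|}\qquad\text{for all }x\in X_j
\end{equation}
whenever $X_j$ is a cluster and $C$ consists of $(1+\eps)$-approximate centroids of distinct clusters other than $X_j$.
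\end{definition}

\vspace{2mm}
\noindent{\bf Our Contributions.} \ We replace the algorithm of~\cite{LSZ21} by one with a single sampling loop per round. It has no bands, no guesses and no reference points. It always stops after $O(\eps^{-3}KL^2\log(L/\eps))$ queries, which is within~\eqref{eq:old}. With probability at least $0.95$ it has the following guarantees (Theorem~\ref{thm:main}).
\begin{itemize}[leftmargin=15pt]
\item For every clustering, $I$ satisfies Definition~\ref{def:red}.
\item For every clustering, the output centers together cover each recovered cluster $X_i$ at cost at most $(1+\eps)\Delta_i$.
\item For every $\eps$-flat clustering, \eqref{eq:good} holds for all $i\in I$.
\end{itemize}
Thus, if the inequality quoted in~\cite{LSZ21} is granted, we obtain every conclusion of their theorem with fewer queries. The only outside tools in the analysis are binomial tail bounds.

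We do not prove~\eqref{eq:good} for arbitrary clusterings, because that assertion is false. It needs $\Omega(|X|)$ queries already for two clusters on a line (Theorem~\ref{thm:lower}), whereas~\eqref{eq:old} is then $O(\eps^{-4})$.

\vspace{2mm}
\noindent{\bf Related Work.} \ The closest works are~\cite{LSZ21} and~\cite{ABJK18}. From them we keep the plan of adding centers in rounds by $D^2$-sampling~\cite{AV07} and of thinning the samples of a cluster towards the uniform distribution. We know of no other proof of the theorem of~\cite{LSZ21} and of no earlier correction.

Inequalities like~\eqref{eq:flat} go back to Jaiswal, Kumar and Sen~\cite{JKS14}, who derived them for optimal clusterings under a separation condition. Jaiswal, Kumar and Yadav~\cite{JKY15} observed that the points violating such an inequality can be left to the earlier centers. Our substitute for~\eqref{eq:good} is based on their observation. Their algorithm tries all small subsets of the sample, while ours has to commit to one. Bhattacharya et al.~\cite{BJK15} pointed out that $D^2$-sampling may miss most of a cluster of an arbitrary partition, and they output an exponentially long list of candidate solutions.

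Our rule for choosing the subset adapts the threshold of priority sampling, due to Duffield et al.~\cite{DLT07}. We then combine the variance bound of Inaba et al.~\cite{IKI94} with the metric median of means~\cite{NY83,HS16}; see~\cite{BRSS24} for the sample complexity of approximate centroids. Finally, hiding a single point is a standard way to prove query lower bounds. Bressan et al.~\cite{BCLP20} use it for exact cluster recovery.

\section{Preliminaries}\label{sec:prelim}

In the upper bounds we assume that $1/\eps$ is an integer. This loses nothing, since replacing $\eps$ by $1/\lceil1/\eps\rceil\ge\eps/2$ preserves flatness and strengthens the conclusions.

Recall that $\Phi(X_i,c)=\Delta_i+|X_i|\,\|c-\mu_i\|^2$. This identity and the triangle inequality give, respectively, the two bounds
\begin{equation}\label{eq:basic}
\Phi(X_i,C)-\Delta_i\le|X_i|\dist(\mu_i,C)^2\le2\Delta_i+2\Phi(X_i,C)
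\end{equation}
for every nonempty $C$.

\begin{definition}[$D^2$-sample]
If $\Phi(Y,C)>0$, a $D^2$-sample of $Y$ w.r.t.\ $C$ takes each value $x\in Y$ with probability $\dist(x,C)^2/\Phi(Y,C)$.
\end{definition}

For $C=\emptyset$ this is a uniform sample. We \emph{classify} a sample by querying it against one stored point of each discovered cluster, which takes at most $L$ queries.

Given $s=72b/\eps$ points, split them into $b$ consecutive groups of equal size and average each group. For each average, consider the smallest ball centered at it that contains more than half of the averages. The \emph{median of means} is an average for which this ball has the least radius. The next lemma is standard, and Appendix~\ref{app:prelim} contains a proof.

\begin{lemma}\label{lem:mom}
Let $\pi$ be a finitely supported distribution on $\R^d$. With probability at least $1-e^{-b/8}$, the median of means $c$ of $72b/\eps$ independent samples from $\pi$ satisfies
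\[
\E_{x\sim\pi}\|x-c\|^2\le(1+\eps/2)\min_{z\in\R^d}\E_{x\sim\pi}\|x-z\|^2 .
\]
\end{lemma}

\section{Recovering One Cluster}\label{sec:one}

\paragraph{Algorithm.} Suppose that we hold $D^2$-samples of a cluster $X_j$. Keeping a sample $x$ with probability $\min\{1,\tau/\dist(x,C)^2\}$ cancels the bias at all points with $\dist(x,C)^2\ge\tau$. A suitable threshold $\tau$ depends on the unknown cluster. Algorithm~\ref{alg:est} therefore fixes the number of samples to keep and lets the threshold follow from it. For an integer confidence parameter $b\ge1$, it keeps $s$ out of $m$ samples, where
\begin{equation}\label{eq:sm}
s=72b/\eps,\qquad m=128s/\eps .
\end{equation}

\begin{algorithm}[h]
\caption{$\textsc{Estimate}(C,b,x_1,\dots,x_m)$}\label{alg:est}
\begin{algorithmic}[1]
\For{$t=1,\dots,m$}
\State draw a key $y_t$ uniformly from $(0,\dist(x_t,C)^2)$
\EndFor
\State keep the $s$ samples with the smallest keys, in their original order
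\State \Return the median of means of the kept samples
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis.} Under~\eqref{eq:flat}, the threshold is likely to be small enough that the kept samples are exactly uniform. In general they underrepresent only points that $C$ already covers cheaply. The proof is in Appendix~\ref{app:one}.

\begin{lemma}\label{lem:est}
Let $x_1,\dots,x_m$ be independent $D^2$-samples of $X_j$ w.r.t.\ $C$. With probability at least $1-2e^{-b/8}$, the output $c$ of Algorithm~\ref{alg:est} satisfies both of the following.
\begin{enumerate}[label=(\roman*),leftmargin=20pt]
\item If~\eqref{eq:flat} holds for $X_j$ and $C$, then $\Phi(X_j,c)\le(1+\eps)\Delta_j$.
\item $\Phi(X_j,C\cup\{c\})\le(1+\eps)\Delta_j$.
\end{enumerate}
\end{lemma}

\section{Main Algorithm}\label{sec:main}

\paragraph{Algorithm.} Each round of Algorithm~\ref{alg:main} is a race between \emph{classes}. One class is $X_J=\bigcup_{i\in J}X_i$, and every cluster outside $J$ is a class of its own. We sample until some class, the \emph{leader}, holds $M$ samples. Every unrecovered cluster that holds $m$ samples is then recovered. If the leader is $X_J$ we stop, and otherwise its center joins $C$.

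The thresholds grow slowly with time. After $N$ samples in round $r$ we use
\begin{equation}\label{eq:bM}
b=\lceil16\ln(10rN)\rceil,\qquad M=3000m/\eps,
\end{equation}
with $s$ and $m$ as in~\eqref{eq:sm}. Hence $M=O(\eps^{-3}\log(rN))$, and by the pigeonhole principle a round draws at most $LM$ samples.

\begin{algorithm}[h]
\caption{The Main Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State $I\gets\emptyset$, $J\gets\emptyset$, $C\gets\emptyset$, $r\gets0$
\While{$\Phi(X,C)>0$}
  \State $r\gets r+1$, $N\gets0$
  \Repeat
    \State draw and classify a $D^2$-sample of $X$ w.r.t.\ $C$
    \State $N\gets N+1$; update $b,m,M$ by \eqref{eq:sm} and \eqref{eq:bM}
  \Until{a class $A$ holds at least $M$ samples of this round}
  \For{each $j\notin I$ with at least $m$ samples in this round}
    \State $\tilde\mu_j\gets\textsc{Estimate}(C,b,\text{the first $m$ of them})$
    \State $I\gets I\cup\{j\}$
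  \EndFor
  \If{$A=X_J$} \textbf{break}
  \EndIf
  \State $J\gets J\cup\{i\}$ and $C\gets C\cup\{\tilde\mu_i\}$, where $A=X_i$
\EndWhile
\State \Return $I$ and $(\tilde\mu_i)_{i\in I}$
\end{algorithmic}
\end{algorithm}

We can do without the bands of~\cite{LSZ21} for the following reason. The centers there are plain averages, which need about $K/\eps$ uniform samples to fail with probability $1/K$. The bands win back this factor of $K$ by letting many clusters share a round. With the median of means, the factor is only logarithmic to begin with.

\paragraph{Analysis.} Put $\theta=\eps/250$. We first show that a cluster which remains unrecovered is much lighter than the leader. The proofs for this section are in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:round}
Conditioned on the earlier rounds, the following holds in round $r$ with probability at least $1-3/(100r^2)$. Every call to \textsc{Estimate} satisfies (i) and (ii) of Lemma~\ref{lem:est}, and every cluster $X_\ell$ that is still unrecovered after the round satisfies
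\[
\Phi(X_\ell,C)\le\theta\,\Phi(A,C),
\]
where $A$ is the leader and $C$ is the center set used for sampling in the round.
\end{lemma}

Applied to the last round, the lemma shows that the computed centers cover each unrecovered cluster cheaply. Definition~\ref{def:red} asks for more, since it refers to the true centroids: a huge cluster located at $\tilde\mu_i$ costs nothing for $\tilde\mu_i$ but may be expensive for $\mu_i$. The next lemma, which is deterministic, excludes this by using the earlier rounds as well.

\begin{lemma}\label{lem:red}
If the event of Lemma~\ref{lem:round} holds in every round, then the clustering is $\eps$-reducible w.r.t.\ the output set $I$.
\end{lemma}

The main theorem follows from these two lemmata and the pigeonhole bound.

\begin{theorem}\label{thm:main}
For every clustering and every $\eps\in(0,1]$, Algorithm~\ref{alg:main} stops after $O(\eps^{-3}KL^2\log(L/\eps))$ same-cluster queries. With probability at least $0.95$, all of the following hold.
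\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item The clustering is $\eps$-reducible w.r.t.\ $I$.
\item $\Phi(X_i,\{\tilde\mu_j\}_{j\in I})\le(1+\eps)\Delta_i$ for all $i\in I$.
\item If the clustering is $\eps$-flat, then $\Phi(X_i,\tilde\mu_i)\le(1+\eps)\Delta_i$ for all $i\in I$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:var}
The proof in~\cite[Appendix~C]{LSZ21} ends with the bound $O(\eps^{-4}K^2L\log K\log^2L)$, which differs from the stated bound~\eqref{eq:old}. A change of our stopping rule gives (a)--(c) with $O(\eps^{-3}K^2L\log^2K\log(K/\eps))$ queries, with probability at least $0.9$. This is within both bounds; see Appendix~\ref{app:var}.
\end{remark}

\section{Lower Bound}\label{sec:lower}

The hypothesis in Theorem~\ref{thm:main}(c) cannot be deleted. A small distant cluster may own one point hidden inside a large cluster, and this point moves its centroid substantially. The details are in Appendix~\ref{app:lower}.

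\begin{theorem}\label{thm:lower}
Let $\eps\in(0,1)$ and $n\ge3$. There is a set $X\subset\R$ of $n+1$ points with the following property. Suppose that, for every partition of $X$ into two clusters, an algorithm with probability at least $0.9$ stops within $Q$ queries and outputs centers satisfying~\eqref{eq:good} for a set $I$ as in Definition~\ref{def:red}. Then $Q\ge0.4n$.
\end{theorem}

\appendix

\section{Supplementary Preliminaries}\label{app:prelim}

Let $B$ be binomial with parameters $n$ and $p$. We use Chernoff's bound, Hoeffding's bound, and the union bound over sets of $k\ge1$ trials:
\begin{align}
\Pr\{B\le np/2\}&\le e^{-np/8},\label{eq:chernoff}\\
\Pr\{B\le n/2\}&\le e^{-n/8}\quad\text{if }p\ge3/4,\label{eq:hoeffding}\\
\Pr\{B\ge k\}&\le\tbinom nk p^k\le(enp/k)^k.\label{eq:upper}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Let $\nu$ be the mean of $\pi$ and $v=\E\|x-\nu\|^2$, so that $\E\|x-z\|^2=v+\|z-\nu\|^2$ for all $z$. A group average has mean squared distance $\eps v/72$ from $\nu$. Call it \emph{good} if it lies within $\rho=\sqrt{\eps v/18}$ of $\nu$. By Markov's inequality this has probability at least $3/4$. By~\eqref{eq:hoeffding}, more than half of the averages are good with probability at least $1-e^{-b/8}$.

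In that case the ball of radius $2\rho$ around a good average contains a majority of the averages. So the ball around $c$ has radius at most $2\rho$, and it contains a good average because two majorities intersect. Hence $\|c-\nu\|^2\le9\rho^2=\eps v/2$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:one}}\label{app:one}

\subsection{Proof of Lemma~\ref{lem:est}}
\begin{proof}
Write $w(x)=\dist(x,C)^2$ and $W=\Phi(X_j,C)$. All sums run over $x\in X_j$. For $y>0$ we have
\begin{equation}\label{eq:joint}
\Pr\{x_t=x,\ y_t<y\}=\min\{w(x),y\}/W .
\end{equation}
So the keys are independent, with the continuous distribution function $F(y)=\sum\min\{w(x),y\}/W$. Let $\tau$ be the $(s+1)$-st smallest key, and let $a(x)=\min\{1,w(x)/\tau\}$.

The number of keys with $F(y_t)<\eps/64$ is binomial with mean $2s$. By~\eqref{eq:chernoff} it exceeds $s$ except with probability $e^{-s/4}\le e^{-b/8}$, and then
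\begin{equation}\label{eq:tau}
\sum\min\{w(x),\tau\}<\eps W/64 .
\end{equation}

Next fix a set $S$ of $s$ indices, and condition on the pairs $(x_t,y_t)$ with $t\notin S$. The set $S$ is kept exactly when each of its keys is below the least key outside $S$, which then equals $\tau$. This event constrains the pairs in $S$ separately. Given the event, the kept samples are therefore independent, and by~\eqref{eq:joint} their common distribution is proportional to $a(x)$. Lemma~\ref{lem:mom} shows that, except with probability $e^{-b/8}$,
\begin{equation}\label{eq:far}
\sum a(x)\|x-c\|^2\le\sum a(x)\|x-\mu_j\|^2+\eps\Delta_j/2 .
\end{equation}
We deduce (i) and (ii) from~\eqref{eq:tau} and~\eqref{eq:far}.

(i) Let $w_0=\min_{x\in X_j}w(x)$. If $\tau\ge w_0$, the left side of~\eqref{eq:tau} is at least $|X_j|w_0$, which is at least $\eps W/64$ by~\eqref{eq:flat}. Hence $\tau<w_0$. Then $a\equiv1$, and~\eqref{eq:far} gives (i).

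(ii) For $C=\emptyset$, inequality~\eqref{eq:flat} holds and (i) applies. Let $C\ne\emptyset$. A point $x$ contributes at most $a(x)\|x-c\|^2+(1-a(x))w(x)$ to $\Phi(X_j,C\cup\{c\})$. By~\eqref{eq:far}, it is enough to prove
\begin{equation}\label{eq:near}
\sum(1-a(x))w(x)\le\sum(1-a(x))\|x-\mu_j\|^2+\eps\Delta_j/2 .
\end{equation}
Only the points with $w(x)<\tau$ contribute to these sums. Let $D=\dist(\mu_j,C)$, and note that $\|x-\mu_j\|\ge|D-\sqrt{w(x)}|$.

If $D\ge2\sqrt\tau$, each contributing point has $\|x-\mu_j\|^2\ge\tau>w(x)$, so~\eqref{eq:near} holds term by term.

If $D<2\sqrt\tau$, each point with $w(x)>9\tau$ has $\|x-\mu_j\|\ge\sqrt{w(x)}/3$. Thus every $x\in X_j$ satisfies
\[
w(x)\le9\min\{w(x),\tau\}+9\|x-\mu_j\|^2 .
\]
Summing and using~\eqref{eq:tau} gives $W\le9W/64+9\Delta_j$, so $W\le11\Delta_j$. By~\eqref{eq:tau} again, the left side of~\eqref{eq:near} is at most $\eps W/64\le\eps\Delta_j/2$.
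\end{proof}

\section{Omitted Proofs in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
Regard the samples of the round as the beginning of an infinite independent sequence. A sample falls in a class $Y$ with probability $p_Y=\Phi(Y,C)/\Phi(X,C)$. Fix $N$, and with it $b$, $m$ and $M$. Consider two bad events for the first $N$ samples.
\begin{itemize}[leftmargin=15pt]
\item Some class with $Np_Y\ge2m$ holds fewer than $m$ samples. There are at most $N$ such classes, so by~\eqref{eq:chernoff} the probability is at most $Ne^{-m/4}$.
\item Some class with $Np_Y\le M/6$ holds at least $M$ samples. By~\eqref{eq:upper} and $e/6<1/2$, the probability is at most $\sum_Y(eNp_Y/M)\,2^{1-M}\le N2^{-M}$.
\end{itemize}
Each bound is at most $Ne^{-b}\le(10r)^{-16}N^{-15}$. Summing over $N$, we find that no bad event ever occurs, except with probability at most $(10r)^{-2}$. In that case, at the end of the round the leader has $Np_A>M/6=2m/\theta$. A cluster $X_\ell$ that stays unrecovered is a class with fewer than $m$ samples, so $Np_{X_\ell}<2m$. Hence $p_{X_\ell}\le\theta p_A$.

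For the calls to \textsc{Estimate}, condition instead on the cluster labels of all the samples. The labels determine the final $N$, the calls that are made, and the positions of their inputs. Given the labels, the samples are independent $D^2$-samples of their respective clusters, so Lemma~\ref{lem:est} applies. There are at most $N$ calls, and each fails with probability at most $2e^{-b/8}\le2(10rN)^{-2}$. This adds at most $2(10r)^{-2}$ to the failure probability.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:red}}
\begin{proof}
Number the clusters so that the final set $J$ is $\{1,\dots,k\}$ and $X_t$ is the leader of round $t$. Here $k\ge1$, since $X_J$ is empty in the first round. Put
\[
C_t=\{\tilde\mu_1,\dots,\tilde\mu_t\},\quad W_t=\Phi(X_t,C_{t-1})>0,\quad\Delta=\sum_{t\le k}\Delta_t .
\]
The center $\tilde\mu_t$ was computed in round $t$ or earlier, so Lemma~\ref{lem:est}(ii) gives
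\begin{equation}\label{eq:two}
\Phi(X_t,C_t)\le2\Delta_t .
\end{equation}
Fix $\ell\notin I$. By Lemma~\ref{lem:round},
\begin{equation}\label{eq:light}
\Phi(X_\ell,C_{t-1})\le\theta W_t\qquad(1\le t\le k).
\end{equation}
The algorithm stops because $X_J$ leads or because $\Phi(X,C_k)=0$. In both cases $\Phi(X_\ell,C_k)\le\theta\Phi(X_J,C_k)\le2\theta\Delta$. So there is a least $h\in\{1,\dots,k\}$ with $\Phi(X_\ell,C_h)\le25\theta\Delta$.

We claim that if $\tilde\mu_t$, with $t\le h$, is a nearest point of $C_h$ to $x$, then
\begin{equation}\label{eq:claim}
\|\tilde\mu_t-\mu_t\|^2\le100\,\Delta_t\dist(x,C_{t-1})^2/W_t .
\end{equation}
For $t=1$ the right side is $100\Delta_1/|X_1|$, and the left side is at most $\Delta_1/|X_1|$ by~\eqref{eq:two}.

Let $2\le t\le h$, and write $n=|X_t|$ and $D=\dist(\mu_t,C_{t-1})$. The minimality of $h$ and~\eqref{eq:light} give $W_t>25\Delta\ge25\Delta_t$. By~\eqref{eq:basic} and~\eqref{eq:two},
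\[
nD^2>\tfrac{24}{25}W_t>24\Delta_t,\qquad n\dist(\mu_t,C_t)^2\le6\Delta_t .
\]
Thus $\dist(\mu_t,C_t)<D/2$. This distance must be attained at $\tilde\mu_t$, so
\[
\|\tilde\mu_t-\mu_t\|^2\le6\Delta_t/n<D^2/4 .
\]
Since $\|x-\tilde\mu_t\|\le\dist(x,C_{t-1})$, the triangle inequality gives $D\le D/2+2\dist(x,C_{t-1})$. Therefore
\[
\dist(x,C_{t-1})^2\ge D^2/16\ge6W_t/(100n).
\]
The last two displays prove~\eqref{eq:claim}.

Now assign each $x\in X_\ell$ to $\mu_t$, where $\tilde\mu_t$ is a nearest point of $C_h$ to $x$. Its cost is at most $2\|x-\tilde\mu_t\|^2+2\|\tilde\mu_t-\mu_t\|^2$. Since $J\subseteq I$, \eqref{eq:claim} and~\eqref{eq:light} yield
\begin{align*}
\Phi\bigl(X_\ell,\{\mu_i\}_{i\in I}\bigr)
&\le2\Phi(X_\ell,C_h)+200\sum_{t\le h}\Delta_t\frac{\Phi(X_\ell,C_{t-1})}{W_t}\\
&\le250\,\theta\Delta\le\eps\sum_{i\in I}\Delta_i .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
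\begin{proof}
Every round except possibly the last adds a new index to $J\subseteq I$, so $r\le K+1\le L+1$. In a round, at most $L$ classes receive samples, and each holds fewer than $M$ until the round ends. Hence at all times
\[
N\le LM=O\bigl(\eps^{-3}L\log(LN)\bigr),
\]
which forces $N=O(\eps^{-3}L\log(L/\eps))$. Multiplying by $K+1$ rounds and by $L$ queries per sample gives the query bound.

The event of Lemma~\ref{lem:round} holds in all rounds except with probability $\sum_r3/(100r^2)<0.05$. Assume that it does. Then (a) is Lemma~\ref{lem:red}, and (b) follows from Lemma~\ref{lem:est}(ii).

For (c), use induction on the rounds. When $\tilde\mu_j$ is computed, $C$ consists of $(1+\eps)$-approximate centroids of distinct clusters other than $X_j$. Flatness gives~\eqref{eq:flat}, and Lemma~\ref{lem:est}(i) gives~\eqref{eq:good} for $j$.
\end{proof}

\subsection{Proof of Remark~\ref{rem:var}}\label{app:var}
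\begin{proof}
Let $u_q=\lceil4q\ln^2(2q)\rceil$, so that $\sum_{q\ge1}1/u_q<1$. End a round as soon as there is a $q\ge1$ such that $N\le2u_qM$ and $q$ classes hold at least $M$ samples each. Take the first of these classes, in order of discovery, as the leader. Provided that the rounds end, the proofs of (a)--(c) are unchanged.

The class probabilities sum to $1$, so for some $q$ the $q$ largest are all at least $1/u_q$. The least $N$ with $N\ge2u_qM$ satisfies $N=2u_qM$, because $M$ is an integer that is nondecreasing in $N$. By~\eqref{eq:chernoff}, the round has ended by this $N$ except with probability $qe^{-M/4}\le Ne^{-b}\le(10r)^{-16}$. The total failure probability thus stays below $0.1$.

Each of the $q$ classes that end a round contains a cluster that is recovered by the end of that round, so $q\le K$. Hence $N\le2u_KM$, which with $r\le K+1$ gives $N=O(\eps^{-3}K\log^2K\log(K/\eps))$. Multiplying by $(K+1)L$ completes the proof.
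\end{proof}

\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $P$ be a set of $n$ points in $[-1/n,0]$, and let $X=P\cup\{1\}$. Consider the partitions $(X_1,X_2)$ given by
\[
\mathcal A=(P,\{1\}),\qquad\mathcal A_y=(P\setminus\{y\},\{y,1\})\quad(y\in P).
\]
In each of them $\Delta_1\le1/n$ and $\Phi(X_2,\mu_1)\ge1$. So $I=\{1\}$ violates Definition~\ref{def:red}, as does $I=\emptyset$, and a correct output has $2\in I$.

Under $\mathcal A$ we have $\Delta_2=0$, so a correct output contains the center $1$. Under $\mathcal A_y$ we have $\Phi(X_2,1)=2\Delta_2>0$ and $\Phi(X_1,1)\ge1>2\Delta_1$, so a correct output does not contain the center $1$.

Run the algorithm on $\mathcal A$. Its first $Q$ queries involve at most $2Q$ points, so some fixed $y\in P$ is involved with probability at most $2Q/n$. With probability at least $0.9-2Q/n$, the algorithm therefore outputs the center $1$ without making a query that involves $y$. The oracles of $\mathcal A$ and $\mathcal A_y$ agree on all queries that avoid $y$. With the same random choices, the algorithm gives the same output on $\mathcal A_y$, where it is wrong. Hence $0.9-2Q/n\le0.1$.
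\end{proof}

This example also locates the faulty step in~\cite{LSZ21}. For the partition $\mathcal A_y$, inequality~\eqref{eq:flat} fails at $j=2$, $x=y$ and $C=\{\mu_1\}$ as soon as $n^2>128/\eps$.

\end{document}
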